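\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vf}{\mathbf{f}}

\begin{document}

\title[A large dam with heavy-tailed input]{Optimal control of a large dam with heavy-tailed input: convex and concave water costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Abramov's large dam with compound Poisson input. The output rate is chosen to minimize the costs of emptiness and overflow plus a water cost that does not increase with the level. Under moment conditions, the limiting control problem is known to have a unique solution. We ask whether this is due to the monotonicity of the water cost or to the light tails. The input during one release is assumed to satisfy a regular variation condition of index $\alpha\in(1,2]$, and the damage costs are scaled accordingly. For $\alpha=2$ monotonicity suffices. For every $\alpha<2$, any nonempty finite set of real numbers is the set of solutions of the limiting problem for suitable damage costs and a smooth, decreasing, concave water cost. In contrast, a convex water cost gives a unique solution for every $\alpha$ and all damage costs. The reason is that, in the limit, the stationary mean of a convex function of the level is a convex function of the mean level.
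\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

Consider a dam with lower level $0$ and a large upper level $L$. Water arrives in batches at the instants of a Poisson process of rate $\lambda$. The batch sizes are independent copies of a positive integer random variable $\varsigma$, with $\Prob\{\varsigma=i\}=r_i$, generating function $\widehat R(z)$ and $\E\varsigma<\infty$. While the dam is not empty, units of water are released one at a time. The level is read when a release begins, and it includes the unit being released.

A release that begins at a level not exceeding $L$ has duration distributed as $\rho_1\xi/(\lambda\E\varsigma)$. Here $\xi$ is a fixed positive random variable with $\E\xi=1$, and the load $\rho_1>0$ is the control parameter. A release that begins above $L$ has a fixed distribution with mean $\rho_2/(\lambda\E\varsigma)$, where $0<\rho_2<1$. Thus the dam is an $M^X/GI/1$ queue with state-dependent service. We write $\kappa=\rho_2/(1-\rho_2)$.

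Let $p_1$ be the long-run fraction of time during which the dam is empty. Let $p_2$ be the fraction occupied by releases begun above $L$, and $q_i$ the fraction occupied by releases begun at level $i\le L$. The problem is to minimize
\begin{equation}\label{JL}
\mathcal J_L(\rho_1)=p_1J_1+p_2J_2+\sum_{i=1}^Lc(i/L)\,q_i .
\end{equation}
Here $J_1$ and $J_2$ are the damage costs. The \emph{water cost} $c$ is a function on $[0,1]$, and throughout the paper it is positive and non-increasing.

This problem is due to Abramov. In \cite{A07} he studied Poisson input without water costs. Water costs and batch arrivals are treated in \cite{A09} and in its expanded version \cite{A18}. The main conclusion there (\cite[Theorem 6.4]{A09}, \cite[Theorem 3.7]{A18}) is that the optimal load has the form $1+C/L+o(1/L)$ with a \emph{unique} constant $C$. The water costs are only required to be non-increasing. The distributions must have finite third moments, and for loads below $1$ exponential moments are also used in \cite{A09}.

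We replace these moment conditions by regular variation. Put $\widehat B(s)=\E\ee^{-s\xi}$. The number of units arriving during one release at load $\rho$ has generating function
\[
U_\rho(z)=\widehat B\Big(\rho\,\frac{1-\widehat R(z)}{\E\varsigma}\Big).
\]
Our standing assumption is that
\begin{equation}\label{RV}
U_1(1-y)-(1-y)\ \text{ varies regularly with index }\alpha\in(1,2]\text{ as }y\downarrow0 .
\end{equation}
We put
\[
\beta=\alpha-1,\qquad \varepsilon_L=L\Big[U_1\Big(1-\frac1L\Big)-1+\frac1L\Big],\qquad J_1=\frac{j_1}{\varepsilon_L},\quad J_2=\frac{j_2}{\varepsilon_L},
\]
where $j_1,j_2>0$. If $\varsigma$ and $\xi$ have finite variances, then $\alpha=2$ and $\varepsilon_L\sim U_1''(1)/(2L)$, so the damage costs grow linearly in $L$, as in \cite{A09}. If $\E\xi^2<\infty$ and $\Prob\{\varsigma>x\}\sim \mathrm{const}\cdot x^{-\alpha}$ with $1<\alpha<2$, then \eqref{RV} holds and $\varepsilon_L$ has order $L^{-\beta}$.

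We show that $\mathcal J_L(1+C\varepsilon_L)$ has a limit $J(C)$ for every real $C$. A point of global minimum of $J$ is called a \emph{solution} to the control problem. We study two questions.

\smallskip
$\bullet$ Does monotonicity of the water cost still force uniqueness when $\alpha<2$?

$\bullet$ If not, what property of the water cost does?
\smallskip

For $\alpha=2$ the solution is always unique (Proposition \ref{Gauss}). For each $\alpha<2$ uniqueness fails as badly as it can. The set of solutions is always finite and nonempty, and every such set occurs for some $j_1,j_2$ and some smooth, decreasing, \emph{concave} water cost (Theorem \ref{Any}). A water cost with just two values can already produce two solutions, and ties also occur in dams of large finite size (Corollaries \ref{Two} and \ref{Finite}).

On the other hand, a \emph{convex} water cost gives a unique solution for all $\alpha$, $j_1$ and $j_2$ (Theorem \ref{Unique}). For $\alpha\le3/2$ it is enough that $c$ is absolutely continuous and $(1-x)^\alpha|c'(x)|$ does not increase. This last condition lies on the border of non-uniqueness (Remark \ref{Border}).

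The function $J$ is expressed through Mittag-Leffler functions. Their appearance is expected. They occur in the heavy-traffic theorem of Boxma and Cohen \cite{BC} and as scale functions of stable processes with drift \cite{Furrer,KKR}. Related limits for losses from a finite buffer were found by Whitt \cite{Whitt} and by Andersen and Asmussen \cite{AA}. Our contribution concerns the shape of $J$. Convexity of the fluid loss in the output rate is known \cite{KMS}, but it gives no control over the water cost. We prove convexity in another parameter, the mean level, simultaneously for all convex functions of the level (Theorem \ref{Convex}).

The paper is arranged as follows. Section \ref{Method} explains the method and gives exact formulae for the stationary probabilities. Their limits are found in Section \ref{Asymp}, and the limit of the objective function in Section \ref{Objective}. Section \ref{TP} contains the convexity theorem. The results on the number of solutions are proved in Section \ref{Solution}. Linear costs are treated in Section \ref{Linear}.

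\section{Method of analysis}\label{Method}

\subsection{The effect of heavy tails}
When $\alpha=2$, the dam overflows, in the limit, only from its top level. When $\alpha<2$, it can overflow from any level in one jump. The overflow damage then acts as an additional running cost, which is a strictly increasing convex function of the level (Lemma \ref{Hazard}). A decreasing concave water cost can cancel this running cost almost exactly, and what is left can be shaped freely. This is the source of non-uniqueness.

If the water cost is convex, the total running cost is convex too. The classical way to deduce uniqueness would be to use total positivity of the densities involved \cite{Karlin}. Here these are the densities of a $\beta$-stable subordinator. Simon \cite{Simon} showed that they fail to be totally positive of order three when $1/3<\beta<1$, $\beta\ne1/2$. We prove that the property is restored, for every $\beta$, after two integrations. This is exactly what convex costs require.

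\subsection{Exact formulae for $p_1$, $p_2$ and $q_i$}
The following is a variant of the busy period computation in \cite{A07,A09}. Since $\rho_2<1$, a busy period has finite mean. For $1\le i\le L$, let $n_i$ be the expected number of releases begun at level $i$ during a busy period. Put $N_k=(n_1+\dots+n_k)/\E\varsigma$.

\begin{lem}\label{Exact}
The number $n_i$ is the same for all $L\ge i$, and, as a power series,
\begin{equation}\label{gf}
\sum_{i\ge1}n_iz^i=\frac{z(1-\widehat R(z))}{U_{\rho_1}(z)-z}.
\end{equation}
Moreover,
\begin{equation}\label{pq}
\begin{gathered}
\frac1{p_1}=1+\rho_1N_L+\kappa\big[1+(\rho_1-1)N_L\big],\\
p_2=\kappa\big[1+(\rho_1-1)N_L\big]p_1,\qquad \sum_{i=1}^kq_i=\rho_1N_kp_1\quad(k\le L).
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Let $f_0>0,f_1,\ldots$ be the coefficients of $U_{\rho_1}$. For $0\le i<L$, the expected number of releases that leave $i$ units behind is $\sum_{k=1}^{i+1}n_kf_{i+1-k}$. This number equals $1$ for $i=0$, and $n_i-r_i$ for $i\ge1$. These equations determine $n_1,\ldots,n_L$ successively and give \eqref{gf}.

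Let $\nu_1=N_L\E\varsigma$ and $\nu_2$ be the expected numbers of releases of the two types in a busy period. Every unit arrives either in the first batch or during a release. By Wald's identity,
\[
\nu_1+\nu_2=\E\varsigma+\rho_1\nu_1+\rho_2\nu_2 .
\]
The mean times per busy cycle that correspond to $p_1$, $q_i$ and $p_2$, multiplied by $\lambda$, are $1$, $\rho_1n_i/\E\varsigma$ and $\rho_2\nu_2/\E\varsigma$. The renewal reward theorem now gives \eqref{pq}.
\end{proof}

A consequence of \eqref{pq} is the balance relation
\begin{equation}\label{balance}
\frac{p_2}{\kappa}-p_1=\Big(1-\frac1{\rho_1}\Big)(1-p_1-p_2).
\end{equation}

\section{An asymptotic theorem for the stationary probabilities}\label{Asymp}

\subsection{Preliminaries}
Let $E_\beta(z)=\sum_{k\ge0}z^k/\Gamma(1+k\beta)$ be the Mittag-Leffler function. In particular, $E_1(z)=\ee^z$.

\begin{lem}[Pollard \cite{Pollard}; see also {\cite[XIII.8]{Feller}}]
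For $0<\beta<1$ and real $z$,
\[
E_\beta(z)=\int_0^\infty\ee^{zs}m_\beta(s)\,\dd s,
\]
where $m_\beta$ is a probability density, continuous on $[0,\infty)$, with $m_\beta(0)=1/\Gamma(1-\beta)$.
\end{lem}

It follows that $E_\beta$ and all its derivatives are positive on the real line. It also follows that, for $\beta<1$,
\begin{equation}\label{MLtail}
E_\beta^{(k)}(z)\sim\frac{k!}{\Gamma(1-\beta)\,|z|^{k+1}},\qquad z\to-\infty .
\end{equation}
The ratio $E_\beta^{(k+1)}/E_\beta^{(k)}$ is non-decreasing, by the Cauchy--Schwarz inequality. Together with \eqref{MLtail}, this gives constants $A_k$ such that
\begin{equation}\label{MLratio}
E_\beta^{(k)}(z)\le A_k(1+|z|)E_\beta^{(k+1)}(z)\qquad\text{for all real }z .
\end{equation}

For real $C$ and $x\ge0$ define
\begin{equation}\label{W}
W_C(x)=\sum_{k\ge1}\frac{C^{k-1}x^{k\beta}}{\Gamma(1+k\beta)}=\int_0^{x^\beta}E_\beta'(Cy)\,\dd y .
\end{equation}
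This is a continuous increasing function of $x$. Its Laplace--Stieltjes transform is $1/(u^\beta-C)$ for large $u$. Let $H_s\ge0$ satisfy $\E\ee^{-uH_s}=\ee^{-su^\beta}$. Comparing transforms, we get
\begin{equation}\label{WH}
W_C(x)=\int_0^\infty\ee^{Cs}\,\Prob\{H_s\le x\}\,\dd s .
\end{equation}
Let $X_C$ be a random variable with distribution function $W_C(x)/W_C(1)$ on $[0,1]$, and put
\begin{equation}\label{P}
P_1(C)=\frac1{W_C(1)},\qquad P_2(C)=\frac{E_\beta(C)}{W_C(1)}=P_1(C)+C .
\end{equation}
Both functions are positive.

\subsection{The stationary probabilities under heavy load}

\begin{thm}\label{Limit}
Let $\rho_1=1+C_L\varepsilon_L$, where $C_L\to C\in\mathbb R$ as $L\to\infty$. Then
\[
\frac{p_1}{\varepsilon_L}\to P_1(C),\qquad \frac{p_2}{\varepsilon_L}\to\kappa P_2(C),\qquad \sum_{i\le Lx}q_i\to\Prob\{X_C\le x\}\quad(0\le x\le1).
\]
\end{thm}

\begin{proof}
Fix $u>0$ with $u^\beta>|C|$. Put $z=\ee^{-u/L}$, $y=1-z$ and $v=(1-\widehat R(z))/\E\varsigma$. Then $v\le y$ and $v\sim y\sim u/L$. With $\chi(s)=\widehat B(s)-1+s$ we have
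\[
U_{\rho}(z)-z=(1-\rho)y+\rho(y-v)+\chi(\rho v).
\]
The function $\chi(s)$ increases and $\chi(s)/s^2$ decreases, so $\chi(\rho v)/\chi(v)$ lies between $1$ and $\rho^2$. Since $\varepsilon_L\to0$, we obtain from \eqref{RV}
\[
U_{\rho_1}(z)-z=(1-\rho_1)y+(1+o(1))(U_1(z)-z)=y\varepsilon_L\big(u^\beta-C+o(1)\big).
\]

The power series $V(z)=(1-U_{\rho_1}(z))/(1-z)$ has nonnegative coefficients, and $U_{\rho_1}(z)-z=(1-z)(1-V(z))$. For large $L$ we thus have $V(z)<1$ at our point $z$, and the series \eqref{gf} converges there. Therefore
\[
\frac{\varepsilon_L}{\E\varsigma}\sum_{i\ge1}n_i\ee^{-ui/L}=\frac{\varepsilon_Lzv}{U_{\rho_1}(z)-z}\to\frac1{u^\beta-C}.
\]
By the extended continuity theorem for Laplace transforms \cite[XIII.1]{Feller}, $\varepsilon_LN_{\lfloor Lx\rfloor}\to W_C(x)$ for all $x\ge0$. It remains to substitute this into \eqref{pq}.
\end{proof}

\begin{rem}
For finite variances and $C>0$, the limits of $p_1$ and $p_2$ agree with \cite[Theorem 3.10]{A09}, after rescaling $C$. For $C<0$ they differ from \cite[Theorem 3.12]{A09}. The expression for $Lp_1$ given there is unbounded as $C\to0$, so it does not match the case $\rho_1=1$. Our proofs do not rely on the results of \cite{A09}.
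\end{rem}

\section{Objective function}\label{Objective}

\subsection{Passage to the limit}
Define
\begin{equation}\label{J}
J(C)=j_1P_1(C)+\kappa j_2P_2(C)+\E c(X_C).
\end{equation}

\begin{prop}\label{Conv}
If $C_L\to C$, then $\mathcal J_L(1+C_L\varepsilon_L)\to J(C)$. The set of solutions to the control problem is finite and nonempty. For large $L$ the function $\mathcal J_L$ attains its minimum. If $\rho_1(L)$ are any points of minimum, then the sequence $(\rho_1(L)-1)/\varepsilon_L$ is bounded, and all its limit points are solutions. All this remains true if $j_2$ is replaced in $\mathcal J_L$ by a sequence converging to $j_2$.
\end{prop}

\begin{proof}
The convergence follows from Theorem \ref{Limit}, because $c$ is bounded and monotone and $X_C$ has no atoms. The function $J$ is real analytic by \eqref{W}, and $J(C)\ge\min(j_1,\kappa j_2)|C|$ by \eqref{P}. So it attains its minimum, and does so on a finite set.

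The sequence $\mathcal J_L(1)$ is bounded. Hence $\mathcal J_L(\rho_1)\le\mathcal J_L(1)$ implies $p_1,p_2=O(\varepsilon_L)$, and then \eqref{balance} gives $\rho_1-1=O(\varepsilon_L)$. These bounds are uniform for $j_2$ in compact subsets of $(0,\infty)$. As $\mathcal J_L$ is continuous, it attains its minimum for large $L$. Passing to the limit along a subsequence in $\mathcal J_L(\rho_1(L))\le\mathcal J_L(1+C\varepsilon_L)$ proves the statement on limit points.
\end{proof}

In particular, if the solution $C^*$ is unique, then all optimal loads have the form $1+(C^*+o(1))\varepsilon_L$.

\subsection{The case $\alpha<2$}
In this case put
\[
h(x)=\frac{(1-x)^{-\beta}}{\Gamma(1-\beta)},\qquad0\le x<1 .
\]

\begin{lem}\label{Hazard}
If $\alpha<2$, then $P_2(C)=\E h(X_C)$. Consequently,
\[
J(C)=j_1P_1(C)+\E\big[c(X_C)+\kappa j_2h(X_C)\big].
\]
\end{lem}

\begin{proof}
Integrate \eqref{W} term by term and use the beta integral:
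\[
\int_0^1h\,\dd W_C=\sum_{k\ge1}C^{k-1}\int_0^1\frac{x^{k\beta-1}(1-x)^{-\beta}}{\Gamma(k\beta)\Gamma(1-\beta)}\,\dd x=\sum_{k\ge1}\frac{C^{k-1}}{\Gamma(1+(k-1)\beta)}.
\]
The last sum is $E_\beta(C)$.
\end{proof}

\section{Convexity with respect to the mean level}\label{TP}

\subsection{A determinant inequality}
A kernel $K(s,x)$ is called $\mathrm{TP}_3$ if $\det[K(s_i,x_j)]\ge0$ whenever $s_1<\dots<s_n$, $x_1<\dots<x_n$ and $n\le3$. We use two standard facts \cite[Chapters 1 and 3]{Karlin}. The kernel $\ee^{sx}$ is $\mathrm{TP}_3$. A composition $\int K_1(s,y)K_2(y,x)\,\dd y$ of $\mathrm{TP}_3$ kernels is $\mathrm{TP}_3$, provided it is finite.

\begin{lem}\label{Key}
Let $t_1,t_2,\ldots$ be a positive convex sequence that decreases to zero, and let $T(z)=\sum_{k\ge1}t_kz^k$. Define $I_s(i)$ by
\[
\sum_{i\ge0}I_s(i)z^i=\frac{\ee^{sT(z)}}{(1-z)^2}.
\]
Then $I_s(i)$ is $\mathrm{TP}_3$ in $s\ge0$ and $i=0,1,\ldots$
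\end{lem}

Karlin and Proschan \cite{KP} proved total positivity for convolution powers of P\'olya frequency densities, a class that excludes heavy tails. Esary, Marshall and Proschan \cite{EMP} obtained positivity of order two for convolution powers of a log-concave distribution function. Lemma \ref{Key} is an analogue of order three of the latter result. Its proof uses determinants whose columns are summed different numbers of times. This device is familiar from the work of Sch\"utz \cite{Schutz} and Warren \cite{Warren} on interacting particles.

\begin{proof}
Let $\sigma_s(i)$ be the coefficient of $z^i$ in $\ee^{sT(z)}$. Introduce the column vectors
\[
\vf_i=\big(\sigma_s(i),\partial_s\sigma_s(i),\partial_s^2\sigma_s(i)\big)^{\top},\qquad \vF_i=\sum_{l\le i}\vf_l,\qquad \vI_i=\sum_{l\le i}\vF_l .
\]
Vectors with negative indices are zero. The coordinates of $\vI_i$ are $I_s(i)$ and its first two derivatives in $s$. Write $[\cdot,\cdot,\cdot]$ for the determinant, and put
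\[
D(i,j,k)=[\vI_i,\vF_j,\vf_k].
\]
We first prove that $D(i,j,k)\ge0$ for $0\le i<j<k$ and all $s\ge0$.

\smallskip
\emph{Step 1: the value at $s=0$.} Let $t_k^*=\sum_{l=1}^{k-1}t_lt_{k-l}$, and put
\[
G(n)=\sum_{l=1}^nlt_l,\qquad G^*(n)=\sum_{l=1}^nlt^*_l .
\]
We claim that
\begin{equation}\label{base}
t_kG^*(n)\le t_k^*G(n),\qquad1\le n<k .
\end{equation}

Let first $k=n+1$. Put $\tau=t_{n+1}$ and write $t_l=\tau+x_l$ for $l\le n$, where $x_l\ge0$. Let $S=\sum_{l\le n}x_l$ and $M=\sum_{l\le n}lx_l$. Then $t^*_{n+1}\ge\tau(\tau n+2S)$ and $G(n)=\tau n(n+1)/2+M$. Also,
\begin{align*}
G^*(n)&=\sum_{u+v\le n}(u+v)(\tau+x_u)(\tau+x_v)\\
&\le\tfrac12\tau^2n^2(n+1)+\tau Sn(n+1)+2SM\le(\tau n+2S)G(n).
\end{align*}
This proves \eqref{base} for $k=n+1$. That case implies that $G^*(n)/G(n)$ is non-decreasing in $n$, and so \eqref{base} holds for all $n<k$.

At $s=0$ we have $\vf_0=(1,0,0)^\top$ and $\vf_l=(0,t_l,t_l^*)^\top$ for $l\ge1$. Moreover, $(i+1)\vF_j-\vI_i=\sum_{l=1}^j\min(l,i+1)\vf_l$. Hence, at $s=0$,
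\[
D(i,j,k)=\sum_{l=1}^j\frac{\min(l,i+1)}{l}\;l\,(t_lt_k^*-t_l^*t_k).
\]
The weights $\min(l,i+1)/l$ are positive and non-increasing. Summation by parts and \eqref{base} show that the sum is nonnegative.

\smallskip
\emph{Step 2: the derivative in $s$.} Fix $0\le i<j<k$. Let $\mathcal K$ be the set of combinations, with nonnegative coefficients independent of $s$, of the functions $D(i',j',k')$ with $0\le i'<j'<k'\le k$. We show that $\partial_sD(i,j,k)\in\mathcal K$. The following determinants belong to $\mathcal K$:
\begin{align}
[\vI_p,\vI_q,\vf_k]&=\sum_{u=p+1}^qD(p,u,k),&&p\le q<k,\label{K1}\\
[\vI_p,\vF_u,\vF_v]&=\sum_{l=u+1}^vD(p,u,l),&&p<u\le v\le k,\label{K2}\\
[\vI_p,\vI_q,\vF_v]&=\sum_{u=p+1}^q[\vI_p,\vF_u,\vF_v],&&p\le q\le v\le k.\label{K3}
\end{align}
Put $d_n=t_n-t_{n+1}$. This sequence is nonnegative and non-increasing, and $t_l=\sum_{n\ge l}d_n$. Differentiation in $s$ multiplies generating functions by $T(z)$, so
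\begin{gather*}
\partial_s\vI_i=\sum_{n\ge1}t_n\vI_{i-n},\qquad \partial_s\vF_j=\sum_{n\ge1}d_n(\vI_{j-1}-\vI_{j-1-n}),\\
\partial_s\vf_k=\sum_{n\ge1}d_n(\vF_{k-1}-\vF_{k-1-n}).
\end{gather*}
We differentiate the three columns of $D(i,j,k)$ in turn.

The first column gives $\sum_nt_nD(i-n,j,k)$, which is in $\mathcal K$.

The second column gives the terms $d_n[\vI_i,\vI_{j-1}-\vI_p,\vf_k]$ with $p=j-1-n$. If $p\ge i$, the determinant equals $\sum_{u=p+1}^{j-1}D(i,u,k)$. If $p<i$, it equals $[\vI_i,\vI_{j-1},\vf_k]+[\vI_p,\vI_i,\vf_k]$, which is in $\mathcal K$ by \eqref{K1}.

The third column gives the terms $d_n[\vI_i,\vF_j,\vF_{k-1}-\vF_u]$ with $u=k-1-n$. If $u\ge j$, the determinant equals $\sum_{l=u+1}^{k-1}D(i,j,l)$. If $u<j$, it equals
\[
[\vI_i,\vF_j,\vF_{k-1}]+[\vI_i,\vF_u,\vF_j].
\]
By \eqref{K2} the first summand is in $\mathcal K$, and so is the second when $u>i$. What remains is
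\[
\sum_{u=0}^id_{k-1-u}\,[\vI_i,\vF_u,\vF_j].
\]
Here we use convexity: $d_{k-1-u}$ is non-decreasing in $u$. Hence this sum is a nonnegative combination of the sums
\[
\sum_{u=p+1}^i[\vI_i,\vF_u,\vF_j]=[\vI_i,\vI_i-\vI_p,\vF_j]=[\vI_p,\vI_i,\vF_j],\qquad-1\le p<i .
\]
These are in $\mathcal K$ by \eqref{K3}.

Thus the functions $D(i,j,k)$ with $k$ below any given bound satisfy a finite linear system of differential equations with constant nonnegative coefficients. Their initial values are nonnegative by Step 1. So they are nonnegative for all $s\ge0$.

\smallskip
\emph{Step 3: conclusion.} Write $[\cdot,\cdot]$ for the determinant formed from the first two coordinates. For $0\le i<j$, the value of $[\vI_i,\vF_j]$ at $s=0$ is $\sum_{l=1}^j\min(l,i+1)t_l>0$. The treatment of the first two columns in Step 2 applies with $\vf_k$ deleted. It shows that $[\vI_i,\vF_j]$ is non-decreasing in $s$, and hence positive. Therefore, for $0\le i<j<k$,
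\[
[\vI_i,\vI_j]=\sum_{u=i+1}^j[\vI_i,\vF_u]>0,\qquad[\vI_i,\vI_j,\vI_k]=\sum_{v=j+1}^k[\vI_i,\vI_j,\vF_v]\ge0 .
\]
Put $A(s)=I_s(j)/I_s(i)$ and $B(s)=I_s(k)/I_s(i)$. The two inequalities say that $A'>0$ and $A'B''-A''B'\ge0$. So $A$ is increasing, and $B$ is a convex function of $A$. These are the required inequalities for the minors of orders two and three.
\end{proof}

\subsection{Application to the dam}
Put $\overline W_C(x)=\int_0^xW_C(y)\,\dd y$.

\begin{lem}\label{TPW}
For $0<\beta\le1$ the kernel $\overline W_C(x)$ is $\mathrm{TP}_3$ in $C\in\mathbb R$ and $x>0$. For $0<\beta\le1/2$ the kernel $W_C(x)$ is $\mathrm{TP}_3$ as well.
\end{lem}

\begin{proof}
Let $\beta<1$ and take $t_k=\beta k^{-1-\beta}/\Gamma(1-\beta)$ in Lemma \ref{Key}. Let $Y_s$ have generating function $\ee^{s(T(z)-T(1))}$. Then the kernel
\[
\E(i+1-Y_s)^+=\ee^{-sT(1)}I_s(i)
\]
is $\mathrm{TP}_3$. Since $T(1)-T(\ee^{-u})\sim u^\beta$ as $u\downarrow0$, the variables $Y_{sn^\beta}/n$ converge in distribution to $H_s$. So $\E(x-H_s)^+$ is $\mathrm{TP}_3$ in $(s,x)$. By \eqref{WH},
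\[
\overline W_C(x)=\int_0^\infty\ee^{Cs}\,\E(x-H_s)^+\,\dd s ,
\]
and the first statement follows by composition. The case $\beta=1$ follows by letting $\beta\uparrow1$ in \eqref{W}.

Now let $\beta\le1/2$. Write $\overline W^{\,*}_C$ for the function $\overline W_C$ with $2\beta$ in place of $\beta$. Termwise integration and the duplication formula for the gamma function give
\[
W_C(x)=\int_0^\infty\overline W^{\,*}_C(y)\,\frac{y}{2\sqrt{\pi x^3}}\,\ee^{-y^2/(4x)}\,\dd y .
\]
The kernel $\ee^{-y^2/(4x)}$ is $\mathrm{TP}_3$, because $y^2$ and $-1/(4x)$ are increasing. Composition completes the proof.
\end{proof}

\begin{thm}\label{Convex}
Let $1<\alpha\le2$. The mean level $\mu(C)=\E X_C$ is strictly increasing in $C$. If $g$ is convex on $(0,1)$ and $\E g(X_C)$ is finite for all $C$, then $\E g(X_C)$ is a convex function of $\mu(C)$. The functions $P_1(C)$ and $P_2(C)$ are also convex functions of $\mu(C)$.
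\end{thm}

\begin{proof}
For $0<x\le1$ we have $\E(x-X_C)^+=\overline W_C(x)/W_C(1)$. In particular, $1-\mu(C)=\overline W_C(1)/W_C(1)$. By Lemma \ref{TPW}, the ratio $\overline W_C(1+\eta)/\overline W_C(1)$ is non-decreasing in $C$ for each $\eta>0$. Differentiating at $\eta=0$, we see that $\mu$ is non-decreasing. It is analytic, and \eqref{W} gives
\begin{equation}\label{mu0}
\mu'(0)=\frac{\Gamma(1+\beta)}{\Gamma(1+2\beta)}\cdot\frac{\beta}{(1+\beta)(1+2\beta)}>0 .
\end{equation}
Hence $\mu$ is strictly increasing.

Fix $C_1<C_2<C_3$. For three functions of $C$, write
\begin{equation}\label{bracket}
\langle g_1,g_2,g_3\rangle=\det[g_j(C_i)].
\end{equation}
Take the minor of $\overline W$ with columns $x<1<1+\eta$. Subtract the second column from the third, divide by $\eta$ and let $\eta\downarrow0$. After division of the rows by $W_{C_i}(1)$ we obtain
\[
0\le\big\langle\E(x-X_C)^+,\,1-\mu,\,1\big\rangle=\big\langle1,\,\mu,\,\E(x-X_C)^+\big\rangle .
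\]
So $\E(x-X_C)^+$ is convex in $\mu$. The same holds for $\E(X_C-x)^+$, which differs from it by $\mu-x$. A convex function $g(y)$ on $(0,1)$ is an affine function plus a mixture, with nonnegative weights, of the functions $(x-y)^+$, $x\le1/2$, and $(y-x)^+$, $x>1/2$. This proves the statement on $g$.

Next, by \eqref{W},
\[
P_1(C)=\lim_{x\downarrow0}\Gamma(2+\beta)\,x^{-1-\beta}\,\E(x-X_C)^+ ,
\]
so $P_1$ is convex in $\mu$. For $\alpha<2$ the convexity of $P_2$ follows from Lemma \ref{Hazard}. For $\alpha=2$ it follows from $P_2(C)=\lim_{x\uparrow1}2(1-x)^{-2}\E(X_C-x)^+$.
\end{proof}

\begin{cor}\label{P2}
If $\alpha<2$, then $P_2$ is a strictly increasing map of $\mathbb R$ onto $(h(0),\infty)$.
\end{cor}

\begin{proof}
By Lemma \ref{Hazard}, $P_2>h(0)$. By \eqref{MLtail},
\[
P_2(C)=\frac{CE_\beta(C)}{E_\beta(C)-1}\to h(0),\qquad C\to-\infty .
\]
A convex function that everywhere exceeds its limit at the left endpoint is strictly increasing. Finally, $P_2(C)>C$.
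\end{proof}

\section{Solutions to the control problem and their number}\label{Solution}

\subsection{The case $\alpha=2$}
Under stronger moment conditions, the next statement is Abramov's uniqueness theorem \cite{A09,A18}. For comparison with what follows, we give a short proof by the classical method of counting zeros of exponential sums.

\begin{prop}\label{Gauss}
If $\alpha=2$, the solution is unique for every non-increasing water cost and all $j_1,j_2>0$.
\end{prop}

\begin{proof}
Let $\gamma=\min J$. Choose $x_0\in[0,1]$ so that $c\ge\gamma$ on $[0,x_0)$ and $c\le\gamma$ on $(x_0,1]$. If there are two solutions, then
\[
(J(C)-\gamma)W_C(1)=j_1+\kappa j_2\ee^C+\int_0^1(c(x)-\gamma)\ee^{Cx}\,\dd x
\]
has at least four real zeros, counted with multiplicity. Apply the operator $(\dd/\dd C-x_0)(\dd/\dd C-1)$. By Rolle's theorem, the resulting function
\[
j_1x_0+\int_0^1(c(x)-\gamma)(x_0-x)(1-x)\ee^{Cx}\,\dd x
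\]
has a real zero. The integrand is nonnegative, so $c=\gamma$ almost everywhere. But then $J>\gamma$ everywhere, a contradiction.
\end{proof}

\subsection{Convex water costs}

\begin{thm}\label{Unique}
The solution is unique for all $j_1,j_2>0$ in each of the following cases.

\emph{(1)} $1<\alpha\le2$, and the water cost $c$ is convex. In this case $J(C)$ is a convex function of $\mu(C)$.

\emph{(2)} $1<\alpha\le3/2$, the water cost $c$ is absolutely continuous, and $(1-x)^\alpha|c'(x)|$ is non-increasing. In this case $J(C)$ is a convex function of $P_2(C)$.
\end{thm}

\begin{proof}
In each case the stated convexity makes the set of solutions an interval. This set is finite and nonempty by Proposition \ref{Conv}, so it is a single point. In case (1) the convexity follows from Theorem \ref{Convex}.

In case (2) put $S_x(C)=\Prob\{X_C>x\}$ and use the notation \eqref{bracket}. The second statement of Lemma \ref{TPW}, with columns $x<y<1$, gives $\langle1,S_x,S_y\rangle\ge0$. By assumption, $c'=\omega h'$ with a non-decreasing function $\omega$. We have
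\[
P_2=h(0)+\int_0^1h'(x)S_x\,\dd x,\qquad \E c(X_C)=c(0)+\int_0^1\omega(y)h'(y)S_y\,\dd y .
\]
Therefore
\[
\langle1,P_2,\E c(X_C)\rangle=\iint_{x<y}h'(x)h'(y)\big(\omega(y)-\omega(x)\big)\langle1,S_x,S_y\rangle\,\dd x\,\dd y\ge0 .
\]
Further, $P_1=\lim_{x\downarrow0}\Gamma(1+\beta)x^{-\beta}(1-S_x)$. So $\langle1,S_y,P_1\rangle\ge0$ for every $y\in(0,1)$, and integration against $h'(y)$ gives $\langle1,P_2,P_1\rangle\ge0$. By Corollary \ref{P2}, these inequalities mean that $\E c(X_C)$ and $P_1$ are convex functions of $P_2$. Hence so is $J$.
\end{proof}

\subsection{Concave water costs}

\begin{thm}\label{Any}
Let $1<\alpha<2$. Let real numbers $C_1<\dots<C_n$, $n\ge1$, and $\overline c>\underline c>0$ be given. Then there exist $j_1,j_2>0$ and an infinitely differentiable, strictly decreasing, concave water cost with $c(0)=\overline c$ and $c(1)=\underline c$, for which the set of solutions is exactly $\{C_1,\ldots,C_n\}$.
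\end{thm}

\begin{proof}
Write
\[
\Pi(C)=\prod_{i=1}^n(C-C_i)^2=C^{2n}+\sum_{k=0}^{2n-1}\pi_kC^k .
\]
We construct costs for which $(J(C)-\min J)W_C(1)$ is a perturbation of $\Pi$ with the same real zeros.

\smallskip
\emph{Step 1: costs that imitate the powers of $C$.} Fix an infinitely differentiable probability density $\varphi$ with compact support in $(0,1)$. For $0<\eta<1$ and $0\le k\le2n$ put
\[
g_k(x)=\frac{(-1)^k\varphi^{(k)}(x^\beta/\eta)}{\eta^{k+1}E_\beta^{(k+1)}(0)},\qquad
\Phi_k(z)=\int_0^1\varphi(y)\,\frac{E_\beta^{(k+1)}(zy)}{E_\beta^{(k+1)}(0)}\,\dd y .
\]
The functions $g_k$ are smooth and have compact support in $(0,1)$. The second formula in \eqref{W} and $k$ integrations by parts give
\[
e_k(C):=\int_0^1g_k\,\dd W_C=C^k\Phi_k(\eta C).
\]
The functions $e_k$ are entire, and $e_k(C)\to C^k$ locally uniformly in the complex plane as $\eta\downarrow0$. By \eqref{MLratio} there is a constant $A$, independent of $\eta$, such that
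\[
|e_k(C)|\le A\Big(\eta+\frac1{|C|}\Big)|e_{k+1}(C)|,\qquad k<2n,\quad C\in\mathbb R\setminus\{0\}.
\]
Also, $e_{2n}(C)>0$ for real $C\ne0$.

Call a real vector $(a_0,\ldots,a_{2n-1})$ \emph{admissible} if $|a_k-\pi_k|\le1$ for all $k$. Fix $M>1+\max|C_i|$ with $M>2A\sum_k(|\pi_k|+1)$. Then, for $\eta\le1/M$ and every admissible vector,
\begin{equation}\label{outside}
e_{2n}(C)+\sum_{k<2n}a_ke_k(C)>0\qquad\text{for real $C$ with }|C|\ge M .
\end{equation}

\smallskip
\emph{Step 2: placing the zeros.} Let $\Delta$ be an entire function which is nonnegative on the real line and satisfies $|\Delta|\le\delta$ on the disc $|C|\le M$. Put
\[
Q=e_{2n}+\sum_{k<2n}a_ke_k+\Delta .
\]
The conditions $Q(C_i)=Q'(C_i)=0$, $1\le i\le n$, form a real linear system for the $a_k$. As $\eta,\delta\downarrow0$, this system converges, uniformly in $\Delta$, to the corresponding system for the polynomial $C^{2n}+\sum a_kC^k$. The latter is nonsingular, and its solution is $a_k=\pi_k$.

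We can therefore fix $\eta\le1/M$ and $\delta>0$ with the following property. For every such $\Delta$ the system has an admissible solution, and for this solution $|Q-\Pi|<|\Pi|$ on the circle $|C|=M$. By Rouch\'e's theorem, $Q$ has exactly $2n$ zeros in the disc. So each $C_i$ is a zero of order exactly two, and the disc contains no other zeros. By \eqref{outside}, $Q(C)>0$ for real $C$ with $|C|\ge M$. Hence $Q\ge0$ on the real line, with equality exactly at $C_1,\ldots,C_n$.

\smallskip
\emph{Step 3: cancelling the overflow cost.} For an admissible vector put $g=g_{2n}+\sum_{k<2n}a_kg_k$. Choose $b$ so large that, for all admissible vectors,
\begin{equation}\label{largeb}
bh'(0)>\max|g'|,\qquad bh''(0)>\max|g''| .
\end{equation}
Let $h_N$ be the Taylor polynomial of $h$ at $0$ of degree $N\ge2$. All Taylor coefficients of $h$ are positive. So $h_N\uparrow h$ on $[0,1)$, and $h_N'\ge h'(0)$, $h_N''\ge h''(0)$ on $[0,1]$. The function
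\[
\Delta(C)=j_1+b\int_0^1(h-h_N)\,\dd W_C
\]
is entire, and it is positive on the real line. Its Taylor coefficients are positive, so $|\Delta(C)|\le\Delta(M)$ for $|C|\le M$. By dominated convergence we can choose $N$ large and $j_1>0$ small so that $\Delta(M)\le\delta$.

Take the admissible vector that Step 2 provides for this $\Delta$, and put
\[
j_2=b/\kappa,\qquad c=\gamma+g-bh_N ,
\]
where the constant $\gamma$ is large enough to make $c$ positive. By \eqref{largeb}, $c'<0$ and $c''<0$. By Lemma \ref{Hazard},
\[
(J(C)-\gamma)W_C(1)=j_1+\int_0^1\big(g+b(h-h_N)\big)\,\dd W_C=Q(C).
\]
So the solutions are exactly $C_1,\ldots,C_n$.

Finally, the solutions do not change when $j_1$, $j_2$ and $c$ are multiplied by one positive constant, or when a constant is added to $c$. These two operations give $c(0)=\overline c$ and $c(1)=\underline c$.
\end{proof}

\begin{rem}\label{Border}
In Step 3 one may replace $h_N$ by $\min(h,K)$ with a large constant $K$. The resulting cost is still non-increasing, and it has the same solutions. Up to scale and an additive constant it equals $-\min(h,K)+g/b$, where $b$ can be arbitrarily large. The function $-\min(h,K)$ satisfies the condition on $c'$ in Theorem \ref{Unique}(2). Thus there are costs with any prescribed finite set of solutions that differ from costs satisfying that condition by arbitrarily small smooth perturbations. We do not know whether Theorem \ref{Unique}(2) extends to $3/2<\alpha<2$.
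\end{rem}

\subsection{Two consequences}
The simplest nonconstant water cost can already give more than one solution.

\begin{cor}\label{Two}
Let $1<\alpha<2$ and $\overline c>\underline c>0$. There exist $x\in(0,1)$ and $j_1,j_2>0$ such that the water cost equal to $\overline c$ on $[0,x]$ and to $\underline c$ on $(x,1]$ gives at least two solutions.
\end{cor}

\begin{proof}
By scaling, assume $\overline c-\underline c=1$. Suppose that the solution is unique for all $x$, $j_1$ and $j_2$. By Corollary \ref{P2} we may use $u=P_2(C)\in(h(0),\infty)$ as the variable. Fix $x$ and $j_1$, and put
\[
\Psi(u)=j_1P_1(C)+\Prob\{X_C\le x\}.
\]
This function is positive and continuous. It tends to $\infty$ as $u\downarrow h(0)$, since $P_1(C)>-C$. It tends to $0$ as $u\to\infty$, by the series in \eqref{W}.

By our supposition, $\Psi(u)+bu$ has a unique point of minimum $u(b)$ for each $b>0$. Uniqueness makes $u(b)$ continuous. Also, $u(b)\to\infty$ as $b\downarrow0$, and $u(b)\to h(0)$ as $b\to\infty$. So every $u$ equals $u(b)$ for some $b$. Thus $\Psi$ has a supporting line at each point, and it is convex.

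Letting $j_1\downarrow0$ and $j_1\to\infty$, we find that $\Prob\{X_C\le x\}$ and $P_1(C)$ are convex in $u$. For every smooth decreasing $c$,
\[
\E c(X_C)=c(1)+\int_0^1|c'(x)|\,\Prob\{X_C\le x\}\,\dd x .
\]
Hence $J$ is convex in $u$ for all such $c$, and the solution is unique. This contradicts Theorem \ref{Any}.
\end{proof}

Non-uniqueness is not caused by the passage to the limit.

\begin{cor}\label{Finite}
Let $1<\alpha<2$, and suppose that $j_1$, $j_2$ and $c$ give at least two solutions. Then there is a sequence $j_2(L)\to j_2$ with the following property. For all large $L$, the function \eqref{JL} with $j_2(L)$ in place of $j_2$ has two points of global minimum whose distance is of exact order $\varepsilon_L$.
\end{cor}

\begin{proof}
Choose a point $C_0$ that lies between two solutions and is not itself a solution. Let $0<\eta<j_2$. Since $P_2$ is strictly increasing, all solutions for the parameter $j_2+\eta$ are smaller than $C_0$, and all solutions for $j_2-\eta$ are larger.

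Consider the parameters in $[j_2-\eta,j_2+\eta]$ for which $\mathcal J_L$ has an optimal load $\le1+C_0\varepsilon_L$, and those for which it has an optimal load $\ge1+C_0\varepsilon_L$. By Proposition \ref{Conv} and its proof, for large $L$ these two sets are nonempty and closed, and they cover the interval. Hence they have a common point $j_2(L)$. Now let $\eta$ tend to zero sufficiently slowly as $L\to\infty$. By Proposition \ref{Conv}, the two corresponding values of $(\rho_1-1)/\varepsilon_L$ are bounded and stay away from $C_0$.
\end{proof}

\section{Example of linear costs}\label{Linear}

Let $c(x)=\overline c-(\overline c-\underline c)x$, where $\overline c\ge\underline c>0$. Then
\[
J(C)=j_1P_1(C)+\kappa j_2P_2(C)+\overline c-(\overline c-\underline c)\mu(C).
\]
By Theorem \ref{Unique}, there is a unique solution $C^*$ for every $\alpha\in(1,2]$. Since $J$ is convex in $\mu$ and $\mu'(0)>0$, the sign of $C^*$ is opposite to the sign of $J'(0)$. From \eqref{W} and \eqref{P},
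\[
P_1'(0)=-\frac{\Gamma(\alpha)^2}{\Gamma(2\alpha-1)},\qquad P_2'(0)=1+P_1'(0).
\]
Together with \eqref{mu0}, this shows that $C^*=0$ if and only if
\begin{equation}\label{critical}
j_2\,\frac{\rho_2}{1-\rho_2}\left(\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}-1\right)=j_1+\frac{(\alpha-1)(\overline c-\underline c)}{(2\alpha-1)\Gamma(\alpha+1)} .
\end{equation}
If the left-hand side is larger, then the optimal loads are below $1$ for large $L$. If it is smaller, they are above $1$.

For $\alpha=3/2$, condition \eqref{critical} reads
\[
\Big(\frac4\pi-1\Big)\kappa j_2=j_1+\frac{\overline c-\underline c}{3\sqrt\pi},
\]
and for $\alpha=2$ it reads $\kappa j_2=j_1+(\overline c-\underline c)/6$.

In the numerical example of \cite[Section 7]{A09} we have $\kappa=1$, $\overline c-\underline c=1$ and $\varepsilon_L\sim1/(2L)$. So the damage constants used there are twice ours, and the first of them equals $1$. Condition \eqref{critical} gives the exact value $4/3$ for the second. The value found numerically in \cite{A09} is approximately $1.34$.

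\begin{thebibliography}{99}

\bibitem{A07} V. M. Abramov, Optimal control of a large dam, \emph{J. Appl. Probab.} 44 (2007), 249--258.

\bibitem{A09} V. M. Abramov, Optimal control of a large dam, taking into account the water costs, arXiv:0911.4228.

\bibitem{A18} V. M. Abramov, Optimal control of a large dam with compound Poisson input and costs depending on water levels, arXiv:1811.03445.

\bibitem{AA} L. N. Andersen and S. Asmussen, Local time asymptotics for centered L\'evy processes with two-sided reflection, \emph{Stoch. Models} 27 (2011), 202--219.

\bibitem{BC} O. J. Boxma and J. W. Cohen, Heavy-traffic analysis for the $GI/G/1$ queue with heavy-tailed distributions, \emph{Queueing Systems} 33 (1999), 177--204.

\bibitem{EMP} J. D. Esary, A. W. Marshall and F. Proschan, Shock models and wear processes, \emph{Ann. Probab.} 1 (1973), 627--649.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, New York, 1971.

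\bibitem{Furrer} H. Furrer, Risk processes perturbed by $\alpha$-stable L\'evy motion, \emph{Scand. Actuar. J.} (1998), 59--74.

\bibitem{Karlin} S. Karlin, \emph{Total Positivity}, Vol. I, Stanford University Press, Stanford, 1968.

\bibitem{KP} S. Karlin and F. Proschan, P\'olya type distributions of convolutions, \emph{Ann. Math. Statist.} 31 (1960), 721--736.

\bibitem{KMS} K. Kumaran, M. Mandjes and A. Stolyar, Convexity properties of loss and overflow functions, Report PNA-R0207, CWI, Amsterdam, 2002.

\bibitem{KKR} A. Kuznetsov, A. E. Kyprianou and V. Rivero, The theory of scale functions for spectrally negative L\'evy processes, arXiv:1104.1280.

\bibitem{Pollard} H. Pollard, The completely monotonic character of the Mittag-Leffler function $E_a(-x)$, \emph{Bull. Amer. Math. Soc.} 54 (1948), 1115--1116.

\bibitem{Schutz} G. M. Sch\"utz, Exact solution of the master equation for the asymmetric exclusion process, \emph{J. Statist. Phys.} 88 (1997), 427--445.

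\bibitem{Simon} T. Simon, Total positivity of a Cauchy kernel, arXiv:1305.1173.

\bibitem{Warren} J. Warren, Dyson's Brownian motions, intertwining and interlacing, \emph{Electron. J. Probab.} 12 (2007), 573--590.

\bibitem{Whitt} W. Whitt, Heavy-traffic limits for loss proportions in single-server queues, \emph{Queueing Systems} 46 (2004), 507--536.

\end{thebibliography}

\end{document}
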